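# Approximate Source-Channel Capacity of Orthogonal and Gaussian Relay Channels with Arbitrary Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless transmission of a discrete memoryless source over a single-relay channel is studied when the relay and the destination have arbitrarily correlated side information. Both decode-and-forward and the cut-set bound are shown to miss the source-channel capacity by unbounded factors, and a new single-letter converse is proved. When the three links are independent discrete memoryless channels, this converse determines the source-channel capacity to within a factor of two for every joint distribution of the source and the side information. On every Gaussian relay channel with independent noises, the factor is four. An extension is given to any number of parallel relays and non-transmitting destinations, with independent links and with side information that is conditionally independent given the source. There the factor is logarithmic in the gain that the relays' side information provides, and has no other dependence on the network or the alphabets.

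## I. Introduction

A relay in a sensor network has two ways of learning about a source: it overhears the source terminal, and it takes measurements of its own. Gündüz, Erkip, Goldsmith and Poor [1] asked how many source samples per channel use can then be delivered reliably, and called this number the *source-channel capacity*. They gave two decode-and-forward (DF) protocols. For a single destination, they proved DF optimal when the channel and the side information are physically degraded in the same order.

Measurements taken at different places are rarely degraded versions of one another. Without degradedness, the source-channel capacity is unknown even for two noiseless links in series. The only general upper bound that we know of is the cut-set bound, and we show that it need not even have the right order of magnitude.

Here we determine the source-channel capacity to within a universal constant, with no assumption on the joint distribution of the source and the side information. The constant is two for a relay channel made of independent links, and four for the Gaussian relay channel with independent noises. In the scheme that achieves this, the relay need not decode the source. The source terminal sends it a *query*, which tells it how to describe its side information to the destination.

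We then consider many parallel relays and many destinations, connected by independent links and observing the source through independent noises. If the relays' side information multiplies the source-channel capacity by $g$, we show that a single-letter scheme attains a gain of at least $g/(2+\ln g)$.

These results are approximations, and we do not claim that the factors are the best possible. Exact answers are not always available: a Gaussian network with many relays can have a noncomputable capacity even without side information [2].

The closest earlier work is that of Goldfeld, Permuter and Kramer [3]. They added a link from the source encoder to the helper in the problem of Wyner, Ahlswede and Körner [4], [5], and solved it when the destination has no side information. Our single-relay scheme extends theirs directly, and parallels the combination of decoding and compression in [6]. Gel'fand and Pinsker [7] solved the case of conditionally independent helpers that do not hear the source terminal. Bounds and special cases for cascade source coding appear in [8]–[10].

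Our main contribution is the converse. Its auxiliary variables are of the kind used by Kaspi [11]. It compares two instances of the telescoping identity of Csiszár and Körner [12], and related arguments appear in [13] and [14]. The extension to many relays borrows a Poisson process argument from submodular maximization [15].

Section II gives the model, and Section III illustrates the role of the query. Section IV states the single-relay results and proves the converse. Section V treats relay-broadcast networks, and Section VI concludes. The remaining proofs are in the Appendices.

We write $X_i^j=(X_i,\ldots,X_j)$ and $X^j=X_1^j$. Markov chains are written $X\to Y\to Z$. Information is measured in bits, and $\log$ has base two.

## II. Problem Setup

The triples $(S_i,T_i,Z_i)$ are independent and identically distributed (i.i.d.) according to an arbitrary distribution $p(s,t,z)$ on a finite alphabet, with $H(S|Z)>0$. The source terminal observes $S$, the relay observes $T$, and the destination observes $Z$.

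**Definition 1.** In an $(m,n)$ code, the source terminal maps $S^m$ to $n$ channel inputs. Each input of the relay is a function of $T^m$ and of the relay's past channel outputs. The destination estimates $S^m$ from $Z^m$ and its channel outputs. The rate $r$ is *achievable* if there are codes with $m/n\ge r$ and $m\to\infty$ whose block error probability vanishes. The *source-channel capacity* $r^*$ is the supremum of the achievable rates.

**Definition 2.** An *orthogonal relay channel* consists of three independent discrete memoryless channels with separate inputs. The source-relay link has capacity $a>0$, the relay-destination link has capacity $b>0$, and the direct link has capacity $c\ge0$.

When $c=0$, this channel is physically degraded.

**Definition 3.** In a *Gaussian relay channel*, the source terminal and the relay send $X_0$ and $X_1$ under expected average power constraints. The relay and the destination receive
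$$Y_1=G_aX_0+\xi_1,\qquad Y_2=G_cX_0+G_bX_1+\xi_2 .$$
The gains are real matrices of any size, and $\xi_1,\xi_2$ are independent standard white Gaussian noises. We denote by $a,b,c$ the capacities of the three links, each used alone, and assume $a,b>0$.

On an orthogonal relay channel, the DF rate of [1] and the cut-set bound are
$$r_{\rm DF}=\min\left\{\frac{a}{H(S|T)},\frac{b+c}{H(S|Z)}\right\},\qquad r_{\rm cut}=\min\left\{\frac{a+c}{H(S|T,Z)},\frac{b+c}{H(S|Z)}\right\}.$$

## III. Two-Hop Channel: To Decode or To Look Up

Let $d\ge4$ be a power of four. The relay holds a table $T=(T(1),\ldots,T(d))$ of $d$-bit strings. The source $S=(J,P)$ consists of an index $J\in\{1,\ldots,d\}$ and a $d$-bit string $P$. All these variables are independent and uniform. The destination observes
$$Z=(J,\;P\oplus T(J)).$$
The link capacities are $a=\log d$, $b=d^{3/2}$ and $c=0$.

The table is independent of the source, so it does not help the relay to decode, and $r_{\rm DF}<(\log d)/d$. On the other hand, $H(S|T,Z)=0$. The cut-set bound therefore places no demand on the first hop, and $r_{\rm cut}=\sqrt d$.

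The first hop is nevertheless essential, because the relay does not know which entry the destination needs. Divide the table into $2\sqrt d$ equal groups. The source terminal names the group containing $J$, using $\frac12\log d+1$ bits. The relay forwards this group, using $d^{3/2}/2$ bits. The rate of this scheme tends to 2, and no scheme does asymptotically better.

**Proposition 1.** *For these sources and channels, $r^*\to2$ as $d\to\infty$, while $r_{\rm DF}\to0$ and $r_{\rm cut}\to\infty$.*

The proof, in Appendix C, uses the converse of the next section.

## IV. Main Results

A *query* $V$ and a *reply* $U$ are auxiliary variables with joint distribution
$$p(s,t,z)\,p(v|s)\,p(u|v,t).\tag{1}$$
We associate three quantities with them:
$$q=I(V;S|T),\qquad w=I(U;T|V,S,Z),\qquad h=H(S|U,V,Z).$$
Here $q$ is the cost of delivering the query. The quantity $w$ is the information in the reply that the destination would lack even if it knew the source, and $h$ is the destination's remaining uncertainty.

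Let $R(a,b,c)$ be the supremum of the rates $r$ for which some distribution (1) satisfies
$$rq\le a,\qquad rw\le b,\qquad r\,[H(S|Z)+w]\le b+c,\tag{2}$$
$$r\,[I(V;S|T)+h]\le a+c.\tag{3}$$
Define $\bar R(a,b,c)$ in the same way, with (3) replaced by
$$r\,[I(V;S|T,Z)+h]\le a+c.\tag{4}$$

Both functions are nondecreasing and homogeneous of degree one. By the support lemma [12], applied first to $U$ for each value of $V$ and then to $V$, it suffices to take $|\mathcal U|\le|\mathcal T|+1$ and $|\mathcal V|\le|\mathcal S|+3$. Both functions are thus given by finite-dimensional optimizations.

**Theorem 1.** *For every orthogonal relay channel and every $p(s,t,z)$, we have $r^*\ge R(a,b,c)$.*

The proof is in Appendix A, and uses separate source and channel codes. The choice $V=S$ with $U$ constant recovers DF.

**Theorem 2.** *For every orthogonal relay channel and every $p(s,t,z)$,*
$$r^*\le\bar R(a,b,c)\le R(2a,b,c).\tag{5}$$
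*Moreover,*
$$R(a,b,c)\le r^*\le\frac{2a+c}{a+c}\,R(a,b,c)\le2R(a,b,c).\tag{6}$$
*If $S\to T\to Z$, then $r^*=R(a,b,c)$.*

By (5), the single-letter scheme matches the rate of any code once the source-relay link is doubled. The other two links need no increase.

**Theorem 3.** *For every Gaussian relay channel and every $p(s,t,z)$,*
$$\tfrac12R(a,b,c)\le r^*\le2R(a,b,c).$$

Theorem 3 is proved in Appendix B. All our converses rest on the following lemma, which replaces an arbitrary block query $M$ and block reply $N$ by single-letter ones.

**Lemma 1.** *Let $(S^m,T^m,Z^m)$ be i.i.d. on a finite alphabet, and let $M,N$ satisfy*
$$M\to S^m\to(T^m,Z^m),\qquad N\to(M,T^m)\to(S^m,Z^m).$$
*Then there is a distribution (1) such that*
$$m\,I(V;S|T)=I(M;S^m|T^m),\tag{7}$$
$$m\,I(U;T|V,S,Z)=I(N;T^m|M,S^m,Z^m),\tag{8}$$
$$m\,H(S|U,V,Z)\le H(S^m|M,N,Z^m)+m\,I(V;Z|T).\tag{9}$$
*Let $Z'$ be the output of any discrete memoryless channel with input $S$, whose noise is independent of all the other variables. The same pair $(V,U)$ satisfies*
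$$m\,H(S|U,V,Z,Z')\le H(S^m|M,N,Z^m,Z'^m)+m\,I(V;S|T).\tag{10}$$

*Proof.* Define
$$V_i=(M,S^{i-1},Z^{i-1},T_{i+1}^m).$$
Given $S_i$, the pair $(T_i,Z_i)$ is jointly independent of $M$ and the other letters. Hence $V_i\to S_i\to(T_i,Z_i)$.

Given $(M,S^m,Z^m)$, the letters of $T^m$ are independent, with distributions $p(t_j|s_j,z_j)$. Since $N$ is generated from $(M,T^m)$, we can average over $T^{i-1}$. This shows that the distribution of $N$ given $(M,S^m,Z^m,T_i^m)$ depends only on $(V_i,T_i)$. In particular,
$$N\to(V_i,T_i)\to(S_i,Z_i).\tag{11}$$
Let $\iota$ be an independent uniform index in $\{1,\ldots,m\}$. Set $V=(\iota,V_\iota)$, $U=N$ and $(S,T,Z)=(S_\iota,T_\iota,Z_\iota)$. This distribution has the form (1).

For (7), the independence of the letters gives
$$I(V_i;S_i|T_i)=I(M;S_i|S^{i-1},Z^{i-1},T_i^m)=I(M;S_i|S^{i-1},T^m).$$
The second equality holds because, given $S^{i-1}$, the pair $(T^{i-1},Z^{i-1})$ is independent of $(M,S_i,T_i^m)$. Summing over $i$ gives (7).

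For (8), the distribution of $(T_i,N)$ given $(M,S^m,Z^m,T_{i+1}^m)$ depends only on $(V_i,S_i,Z_i)$. Therefore
$$I(N;T^m|M,S^m,Z^m)=\sum_iI(N;T_i|M,S^m,Z^m,T_{i+1}^m)=\sum_iI(N;T_i|V_i,S_i,Z_i).$$

For (9), put $\Omega=(M,N)$ and
$$A_i=(\Omega,Z^{i-1},T_{i+1}^m),\qquad B_i=(A_i,S^{i-1})=(V_i,N).$$
For any finite-valued sequence $X^m$, telescoping $H(X^i,T_{i+1}^m|\Omega)$ over $i$ gives
$$H(X^m|\Omega)-H(T^m|\Omega)=\sum_i\big[H(X_i|\Omega,X^{i-1},T_{i+1}^m)-H(T_i|\Omega,X^{i-1},T_{i+1}^m)\big].$$
Apply this with $X=(S,Z)$ and with $X=Z$, and subtract:
$$\begin{aligned}H(S^m|\Omega,Z^m)&=\sum_i\big[H(S_i,Z_i|B_i)-H(T_i|B_i)-H(Z_i|A_i)+H(T_i|A_i)\big]\\&=\sum_i\big[H(S_i|B_i,Z_i)-I(S^{i-1};Z_i|A_i)+I(S^{i-1};T_i|A_i)\big].\end{aligned}$$
By the chain rule and (11),
$$\begin{aligned}I(S^{i-1};Z_i|A_i)-I(S^{i-1};T_i|A_i)&\le I(S^{i-1};Z_i|A_i,T_i)\\&\le I(B_i;Z_i|T_i)=I(V_i;Z_i|T_i).\end{aligned}$$
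The last two displays give (9).

Finally, apply (9) with $(Z,Z')$ in place of $Z$. This appends $Z'^{\,i-1}$ to $V_i$. Given $S^{i-1}$, which is part of $V_i$, the appended sequence is independent of all the other variables. Removing it therefore changes no term. Since $I(V;Z,Z'|T)\le I(V;S|T)$, we obtain (10). ∎

*Proof of Theorem 2.* Take an $(m,n)$ code with $m/n\ge r$. Let $M$, $N$ and $W$ be the output sequences of the source-relay, relay-destination and direct links. Then $M$ and $N$ satisfy the hypotheses of Lemma 1. Each output sequence depends on the variables listed with it below only through the input sequence of its link, so
$$\begin{gathered}I(M;S^m,T^m)\le na,\qquad I(N;M,S^m,T^m,Z^m)\le nb,\\ I(W;N,S^m,Z^m)\le nc.\end{gathered}\tag{12}$$
By Fano's inequality, $H(S^m|N,W,Z^m)\le m\epsilon$, where $\epsilon\to0$ along a reliable sequence of codes. Hence
$$H(S^m|N,Z^m)\le nc+m\epsilon.\tag{13}$$

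Take $(V,U)$ from Lemma 1. By (7), (8) and (12), $mq\le na$ and $mw\le nb$. Next,
$$\begin{aligned}m[H(S|Z)+w]&=H(S^m|N,Z^m)+I(N;S^m|Z^m)+I(N;T^m|M,S^m,Z^m)\\&\le nc+m\epsilon+nb.\end{aligned}$$
Under (1) we have
$$q=I(V;S|T,Z)+I(V;Z|T).\tag{14}$$
Thus (9) and (13) give
$$m[I(V;S|T,Z)+h]\le mq+H(S^m|M,N,Z^m)\le n(a+c)+m\epsilon.$$
Since $a+c$ and $b+c$ are positive, a rate $r(1-O(\epsilon))$ satisfies (2) and (4). Letting $\epsilon\to0$ gives $r^*\le\bar R(a,b,c)$.

Now let $r$ satisfy (2) and (4). By (14), $rI(V;Z|T)\le rq\le a$, so $r(q+h)\le2a+c$. This proves the second inequality of (5). It also shows that $r(a+c)/(2a+c)$ satisfies (2) and (3), which with Theorem 1 proves (6). If $S\to T\to Z$, then $I(V;Z|T)=0$, and (3) and (4) coincide. ∎

## V. Extension to Relay-Broadcast Networks

Consider now $K$ relays and $L$ destinations. Every destination wants $S^m$, and none transmits. The links are independent discrete memoryless channels with separate inputs:

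- Relay $k$ hears only the source terminal, over a link of capacity $a_k>0$.
- Relay $k$ transmits over a link of capacity $b_k>0$. Destination $j$ observes the outputs of these links for all $k$ in a nonempty set $\mathcal K_j$.
- Destination $j$ also has a direct link of capacity $c_j\ge0$.

Relay $k$ has side information $T_k$. Destination $j$ has side information $Z_j$, with $H(S|Z_j)>0$. We assume that, for each $j$,
$$p(t_1,\ldots,t_K,z_j|s)=p(z_j|s)\prod_kp(t_k|s).\tag{15}$$
This is the usual model of sensors with independent measurement noises. Without it, two relays already present the problem of Körner and Marton [16].

For $\mathcal A\subseteq\mathcal K_j$, define
$$\Delta_j(\mathcal A)=c_j+\sum_{k\in\mathcal A}a_k+\sum_{k\in\mathcal K_j\setminus\mathcal A}b_k,\qquad r_0=\min_{j,\mathcal A}\frac{\Delta_j(\mathcal A)}{H(S|Z_j)}.$$

Let $Q$ be a time-sharing variable, independent of the source and the side information. Given $Q$, generate $V_k$ from $S$ and $U_k$ from $(V_k,T_k)$, with independent randomness for each $k$. Put
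$$q_k=I(V_k;S|T_k,Q),\qquad w_k=I(U_k;T_k|V_k,S,Z_j,Q).$$
By (15), $w_k$ does not depend on $j$, and $Z_j$ may be dropped from it.

Let $R_{\rm net}$ be the supremum of the rates $r$ for which some such choice satisfies, for all $k$, $j$ and $\mathcal A\subseteq\mathcal K_j$,
$$rq_k\le a_k,\qquad rw_k\le b_k,\tag{16}$$
$$r\Big[H(S|U_{\mathcal A},V_{\mathcal A},Z_j,Q)+\sum_{k\in\mathcal A}q_k+\sum_{k\in\mathcal K_j\setminus\mathcal A}w_k\Big]\le\Delta_j(\mathcal A).\tag{17}$$
The support lemma, applied to one auxiliary variable at a time, again bounds the alphabet sizes.

Constant auxiliary variables show that $R_{\rm net}\ge r_0$. The rate $r_0$ is also the cut-set bound when the relays have no side information. Thus $r^*/r_0$ is the gain that their side information provides.

**Theorem 4.** *For every such network, under (15),*
$$R_{\rm net}\le r^*\le\Big(2+\ln\frac{r^*}{r_0}\Big)R_{\rm net}.\tag{18}$$
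*Consequently, $r^*\le\big(4+2\ln(R_{\rm net}/r_0)\big)R_{\rm net}$.*

The lower bound is proved in Appendix A and the upper bounds in Appendix D. In an arbitrary code, the relays can coordinate their replies through their correlated observations. Applying Lemma 1 to each relay separately loses this coordination. We compensate by querying each relay several times, and show that the destinations' excess uncertainty decays exponentially in the expected number of queries.

## VI. Conclusion

For one relay with arbitrary side information, we have determined the source-channel capacity to within a factor of two on orthogonal channels and four on Gaussian channels with independent noises. No such guarantee holds for DF or for the cut-set bound. For parallel relays with independent links and conditionally independent side information, we have determined the gain from that side information up to a factor logarithmic in the gain.

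We do not know whether the constants can be lowered, or whether the logarithm in Theorem 4 is necessary. Networks in which the relays hear one another are not covered.

## Appendix A. Proof of Theorem 1 and of Achievability in Theorem 4

We use the notation of Section V. For $K=L=1$ and constant $Q$, conditions (16)–(17) are (2)–(3). The proof uses (15) only to make $w_k$ independent of $j$, so it covers both theorems.

We allow randomness shared by all the terminals, since it can be fixed at the end without increasing the error probability. We may also take $Q$ constant, by appending it to every terminal's observation.

*Source code generation.* The strong functional representation lemma [17] states the following. For finite-valued $(X,Y)$, there is a finite-valued $\Theta$, independent of $X$, such that $Y$ is a function of $(X,\Theta)$ and
$$H(Y|\Theta)\le I(X;Y)+\log(I(X;Y)+1)+4.$$
If $D$ is independent of $\Theta$, then $I(Y;D|\Theta)\ge I(Y;D)$, and so
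$$H(Y|D,\Theta)\le H(Y|\Theta)-I(Y;D).\tag{19}$$

Apply the lemma to blocks of length $\ell$, generating $V_k^\ell$ from $S^\ell$ and $U_k^\ell$ from $(V_k^\ell,T_k^\ell)$. Use independent seeds, and let $\Theta$ now denote all of them. The resulting sequences have exactly the intended i.i.d. joint distribution, and $V_k^\ell$ is a function of $(S^\ell,\Theta)$. Since
$$q_k=I(V_k;S)-I(V_k;T_k),\qquad w_k=I(U_k;V_k,T_k)-I(U_k;V_k,S,Z_j),$$
inequality (19), applied to each seed, gives
$$H(V_k^\ell|T_k^\ell,\Theta)\le\ell q_k+O(\log\ell),\tag{20}$$
$$H(V_k^\ell,U_k^\ell|S^\ell,Z_j^\ell,\Theta)\le\ell w_k+O(\log\ell).\tag{21}$$
Treat these blocks, with fresh seeds, as the letters of a new i.i.d. source.

*Encoding.* Let $r>0$ satisfy (16)–(17). Put $\alpha_k=a_k/r$, $\beta_k=b_k/r$ and $\gamma_j=c_j/r$, and let
$$x_k=\min\{\alpha_k-q_k,\ \beta_k-w_k\}\ge0.$$
Fix $\eta>0$ and take $\ell$ large. All the rates below are per source sample, and all the binnings are random and independent.

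The source terminal sends relay $k$ a bin index of the $V_k$ sequence at rate $q_k+\eta$, and a bin index of the source sequence at rate $x_k+\eta$. It sends destination $j$ a bin index of the source sequence at rate $\gamma_j$.

By (20), relay $k$ recovers the $V_k$ sequence, and it then computes the $U_k$ sequence. It forwards its bin index of the source sequence, together with a bin index of the $(V_k,U_k)$ sequence at rate $\beta_k-x_k+\eta$.

*Decoding.* Destination $j$ jointly decodes the source and the pairs $(V_k,U_k)$ for $k\in\mathcal K_j$. We check the Slepian-Wolf conditions [12].

For a set of unknown sequences that excludes the source, they follow from (21), since $\beta_k-x_k\ge w_k$. Suppose instead that the unknown sequences are the source and the pairs in $\mathcal K_j\setminus\mathcal A$. By (21) and the slack $\eta$, it suffices that
$$\gamma_j+\sum_{k\in\mathcal A}x_k+\sum_{k\in\mathcal K_j\setminus\mathcal A}(\beta_k-w_k)\ge H(S|U_{\mathcal A},V_{\mathcal A},Z_j).\tag{22}$$
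Let $\mathcal A'=\{k\in\mathcal A:x_k=\alpha_k-q_k\}$. By (17) for $\mathcal A'$, the left side of (22) is at least $H(S|U_{\mathcal A'},V_{\mathcal A'},Z_j)$. Since $\mathcal A'\subseteq\mathcal A$, this proves (22).

*Channel coding.* The links carry at most $\alpha_k+2\eta$, $\beta_k+2\eta$ and $\gamma_j$ bits per sample. For any $r'<r$ and small enough $\eta$, point-to-point codes deliver these bits with $1/r'$ channel uses per sample. The relays operate with a delay of one block, whose cost vanishes over many blocks. ∎

## Appendix B. Proof of Theorem 3

*Converse.* We use the standard device of splitting the noise. Write $\xi_2=\xi'+\xi''$, where the two terms are independent and each has half the variance. Give the destination both
$$N=(G_bX_1+\xi')^n\quad\text{and}\quad W=(G_cX_0+\xi'')^n,$$
whose sum is its actual output. Let $M=Y_1^n$.

The capacity of a Gaussian link is concave in the power and vanishes at zero. Halving the noise variance therefore at most doubles the capacity, so (12) holds with $(a,2b,2c)$.

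Lemma 1 involves entropies only of finite-valued variables, so it applies to continuous $M$ and $N$. The support lemma then reduces $(V,U)$ to finite alphabets. The proof of Theorem 2 gives
$$r^*\le\bar R(a,2b,2c)\le R(2a,2b,2c)=2R(a,b,c).$$

*Achievability.* Use the source code of Appendix A for link capacities $(a/2,b/2,c/2)$. Send $B$ source blocks in $B+1$ channel blocks, each divided into two halves.

In the first half of block $i$, the source terminal sends its message to the relay for source block $i$. At the same time, the relay sends its message for source block $i-1$. In the second half, the source terminal sends its direct message for source block $i$, and the relay is silent. A terminal with no message to send is silent.

The relay decodes without interference, and the destination decodes all the direct messages without interference. The destination decodes the relay's messages backwards, as in [1]. In block $B+1$ the source terminal is silent, so the destination recovers the last relay message, and hence source block $B$.

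Once it knows source block $i$, the destination recomputes the source terminal's codeword in channel block $i$ and subtracts it. It then decodes the relay message in that block and recovers source block $i-1$.

For fixed $B$, the error probability vanishes by the union bound. Letting $B\to\infty$ gives $r^*\ge R(a/2,b/2,c/2)=R(a,b,c)/2$. ∎

## Appendix C. Proof of Proposition 1

The scheme of Section III gives $\liminf r^*\ge2$. For the converse, let $(V,U)$ satisfy (2) and (4) with $r\ge1$. Then $q$ and $h$ are both at most $(\log d)/r$.

The table is independent of $(S,V)$, so $q=I(V;S)$. Given $V$, the pair $(T,U)$ is independent of $S$. Let $J'$ be uniform and independent of $V$, and define
$$\phi(v,l)=\frac{I(U;T(l)|V=v)}{d}\in[0,1],\qquad\pi=\mathbb E\,\phi(V,J),\qquad\pi'=\mathbb E\,\phi(V,J').$$

First,
$$\begin{aligned}h&=H(P,T(J)|J,U,V)-H(P\oplus T(J)|J,U,V)\\&\ge H(P|J,V)+H(T(J)|J,U,V)-d\\&\ge(d-q)+(d-d\pi)-d.\end{aligned}$$
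Hence $\pi\ge1-2(\log d)/d$.

Second, $H(S|Z)=d$ and $w=I(U;T|V)-d\pi$. The entries of the table are independent, so
$$H(S|Z)+w\ge I(U;T|V)\ge\sum_lI(U;T(l)|V)=d^2\pi'.$$
By (2), $\pi'\le d^{-1/2}$.

Finally, pass $(V,J)$ and $(V,J')$ through the binary channel that outputs 1 with probability $\phi$. Data processing for relative entropy gives $I(V;J)\ge\pi\log(1/\pi')-1$. Therefore
$$\frac{\log d}{r}\ge q\ge I(V;J)\ge\Big(1-\frac{2\log d}{d}\Big)\frac{\log d}{2}-1.$$
Thus $r\le2+o(1)$, and Theorem 2 completes the proof. ∎

## Appendix D. Proof of the Converse in Theorem 4

There is nothing to prove if $r^*=r_0$. Otherwise, let $r>r_0$ be achievable and put $g=r/r_0$. Take a code with $m/n\ge r$ such that, at every destination, Fano's inequality bounds the equivocation by $m\epsilon$, where
$$\epsilon\le\min_{j,\mathcal A}\frac{\Delta_j(\mathcal A)}{rg}.\tag{23}$$
Let $M_k$ be the sequence received by relay $k$, and let $N_k$ be the output sequence of its outgoing link. Let $W_j$ be the output sequence of the direct link to destination $j$.

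*Successive queries.* For each relay we construct a sequence of query-reply pairs. Let $\Omega_k(\nu)$ denote the first $\nu$ pairs, with $\Omega_k(0)$ constant.

Given the distribution of $(S,T_k,\Omega_k(\nu))$, generate $\Omega_k(\nu)^m$ letter by letter from $(S^m,T_k^m)$ with fresh randomness. Apply Lemma 1 with
$$T=T_k,\qquad Z=\Omega_k(\nu),\qquad M=M_k,\qquad N=N_k.$$
This yields kernels $p(v|s)$ and $p(u|v,t_k)$ on finite alphabets. Use them, with fresh randomness, to generate the next pair. The construction for relay $k$ involves no other relay and no destination.

Regard the first $\nu$ queries as one query, and the first $\nu$ replies as one reply. The queries are conditionally independent given $(S,T_k)$. By (7), their combined cost satisfies
$$q_k(\nu)\le\nu a_k/r.\tag{24}$$
We also have $w_k(\nu)=I(\Omega_k(\nu);T_k|S)$. By the chain rule, a new pair $(V,U)$ increases this by $I(U;T_k|V,S,\Omega_k(\nu))$. By (8), the increase is at most $b_k/r$. Hence
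$$w_k(\nu)\le\nu b_k/r.\tag{25}$$

*The value of one more query.* Fix $j$ and $\mathcal A\subseteq\mathcal K_j$, and put $\delta=\Delta_j(\mathcal A)/r$. For $\boldsymbol\nu=(\nu_1,\ldots,\nu_K)$, define
$$\tilde Z=\big(Z_j,(\Omega_k(\nu_k))_{k\in\mathcal A}\big),\qquad h(\boldsymbol\nu)=H(S|\tilde Z).$$

By (15), given $S^m$, the sequences $Z_j^m$ and $W_j$ and the $K$ groups $(T_k^m,\Omega_k(\nu_k)^m,M_k,N_k)$ are mutually independent. Hence $W_j$ and the $N_k$ are mutually independent given $(S^m,\tilde Z^m)$. With Fano's inequality, this gives
$$m\,h(\boldsymbol\nu)-m\epsilon\le I(S^m;W_j|\tilde Z^m)+\sum_{k\in\mathcal K_j}I(S^m;N_k|\tilde Z^m).$$

The first term is at most $nc_j$, and the term of a relay $k\notin\mathcal A$ is at most $nb_k$. For $k\in\mathcal A$, apply (10) with $Z=\Omega_k(\nu_k)$ and with $Z'$ equal to the rest of $\tilde Z$. The same conditional independence justifies this choice of $Z'$. We obtain
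$$I(S^m;M_k,N_k|\tilde Z^m)\le m\,[h(\boldsymbol\nu)-h(\boldsymbol\nu+e_k)]+na_k,$$
where $e_k$ is the $k$th unit vector. Combining these bounds gives, for every $\boldsymbol\nu$,
$$\sum_{k\in\mathcal A}\big[h(\boldsymbol\nu)-h(\boldsymbol\nu+e_k)\big]\ge h(\boldsymbol\nu)-\delta-\epsilon.\tag{26}$$

*A random number of queries.* Let $\nu_1(t),\ldots,\nu_K(t)$ be independent Poisson processes of rate one, and let $f(t)=\mathbb E\,h(\boldsymbol\nu(t))$. Since $h$ is bounded, $f$ is differentiable, and (26) gives
$$f'(t)\le-\big(f(t)-\delta-\epsilon\big).$$
Also, $f(0)=H(S|Z_j)\le\Delta_j(\mathcal A)/r_0=g\delta$. By (23), $\epsilon\le\delta/g$, and so
$$f(\ln g)\le\Big(1-\frac1g\Big)(\delta+\epsilon)+\frac{f(0)}g\le2\delta.$$

Take $Q=\boldsymbol\nu(\ln g)$. Given $Q$, let relay $k$ use its first $\nu_k$ pairs. This choice is the same for all $j$ and $\mathcal A$. By (24) and (25),
$$q_k\le\frac{a_k\ln g}{r},\qquad w_k\le\frac{b_k\ln g}{r}.$$
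The bracket in (17) is therefore at most $(2+\ln g)\delta$. Only finitely many expectations over $Q$ are involved, so by Carathéodory's theorem $Q$ can be made finite-valued.

Thus the rate $r/(2+\ln g)$ satisfies (16)–(17). Letting $r\uparrow r^*$ proves (18).

For the last assertion, put $\rho=R_{\rm net}/r_0\ge1$ and $y=2+\ln\rho$. The function $\psi(x)=x/(2+\ln x)$ is increasing for $x\ge1$, and (18) says that $\psi(r^*/r_0)\le\rho$. Since $\ln(2y)\le y$,
$$\psi(2y\rho)=\frac{2y\rho}{y+\ln(2y)}\ge\rho.$$
Hence $r^*/r_0\le2y\rho$. ∎
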